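# A Cheeger Inequality for Annealed Probabilistic Ratio-Cut Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic ratio-cut (PRCut) loss is defined with the diagonal of the similarity matrix set to zero. The ratio-cut ignores this diagonal, but the loss does not, and we ask what is gained by raising it slowly during training. For two clusters, we prove that on every connected graph, every descending sequence of local minima ends in a hard partition of ratio-cut $O(\lambda_2^{\alpha}\lambda_n^{1-\alpha})$. Here $\lambda_2$ and $\lambda_n$ are the extreme nonzero Laplacian eigenvalues, and $\alpha=0.4392\ldots$ is the square of the Laplace limit. No eigenvector, rounding step or balance regularizer is used, and the exponent is optimal for such sequences. A variant of the loss built on the Gaussian isoperimetric function attains the full Cheeger exponent $1/2$. From a warm start, this second guarantee also applies to neural networks.

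## 1 INTRODUCTION

Spectral clustering has a worst-case guarantee. On any graph, the best threshold cut of the second Laplacian eigenvector has ratio-cut $O(\sqrt{\lambda_2\lambda_n})$. This is the algorithmic form of Cheeger's inequality (Alon and Milman, 1985; Mohar, 1989).

PRCut (Ghriss and Monteleoni, 2025) replaces the eigenvector by assignment probabilities trained by local descent. It finds lower ratio-cuts than spectral clustering in experiments, but it has no comparable guarantee. Indeed, its loss can have strict local minima that are worse than the optimum by a factor of order $n$ (Section 5).

The derivation of PRCut sets $W_{ii}=0$ as a notational convenience. This hides a free parameter. Every diagonal gives the same loss on hard partitions, and a different landscape between them. Varying the diagonal moves the loss from the spectral problem to the combinatorial one. *If training follows this path, always settling in some local minimum, how bad can the final partition be?*

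In this paper, we answer this question for two clusters. A Cheeger inequality holds on all graphs, and its optimal exponent is

$$
\alpha=\frac1{\sinh^2t_*}=0.43922\ldots,\qquad\text{where } t_*>0 \text{ solves } t_*\tanh t_*=1 .
$$

The main step is a sharp inequality between the two terms of the loss at an arbitrary local minimum. The deficit from $1/2$ comes from the Bernoulli variance $p(1-p)$ in the PRCut loss, and we give a replacement that removes it. These results do not improve on the approximation bound of the spectral sweep. To our knowledge, they are the first Cheeger-type guarantees for local descent on soft-assignment cut losses of this kind.

## 2 BACKGROUND

Let $W$ be the symmetric nonnegative weight matrix of a connected graph on $n\ge2$ vertices. It has zero diagonal, degrees $d_i$ and Laplacian $L$. Each vertex has a size $\mu_i>0$. The ratio-cut uses $\mu_i=1$ and the normalized cut uses $\mu_i=d_i$.

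Put $|\mu|=\sum_i\mu_i$ and $N=|\mu|/\min_i\mu_i$. The symbols $\mathbb E$ and $\operatorname{Var}$ refer to the distribution $\mu/|\mu|$ on vertices. The Dirichlet form is

$$
\mathcal E(f,h)=\frac1{|\mu|}\sum_{i<j}W_{ij}(f_i-f_j)(h_i-h_j),\qquad \mathcal E(f)=\mathcal E(f,f).
$$

The eigenvalues $\lambda_2$ and $\lambda_n$ are the minimum and maximum of $\mathcal E(f)/\operatorname{Var}f$ over nonconstant $f$. For a nonempty proper subset $S$, let

$$
R(S)=\operatorname{cut}(S)\Big(\frac1{\mu(S)}+\frac1{\mu(\overline S)}\Big)=\frac{\mathcal E(\mathbf 1_S)}{\operatorname{Var}\mathbf 1_S}.
$$

For unit sizes, this is twice the ratio-cut as normalized by Ghriss and Monteleoni.

A soft bipartition is a vector $p\in\mathcal P=[0,1]^n\setminus\{\mathbf 0,\mathbf 1\}$. We write

$$
m=\mathbb Ep,\qquad D=m(1-m),\qquad V(p)=\mathbb E[p(1-p)]=D-\operatorname{Var}p .
$$

The PRCut loss is $\operatorname{Tr}\big(\overline P^{-1}(\mathbf 1-P)^\top WP\big)$, where $P=[p,\mathbf 1-p]$ and $\overline P$ is the diagonal matrix of column means. For unit sizes, setting $W_{ii}=\sigma-d_i$ in this expression gives $nF_\sigma(p)$, where

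$$
F_\sigma(p)=\frac{\mathcal E(p)+\sigma V(p)}{D}=\sigma+\frac{\mathcal E(p)-\sigma\operatorname{Var}p}{D}.\tag{1}
$$

We use (1) for all sizes and all $\sigma>0$. Note that $F_\sigma(\mathbf 1_S)=R(S)$ for every $\sigma$. On a $d$-regular graph, $\sigma=d$ gives the original PRCut loss. For $\mu_i=d_i$, the choice $\sigma=1$ gives the soft normalized cut of Nazi et al. (2019).

## 3 RELATED WORK

Ghriss (2025) extends PRCut to general vertex sizes, splits the soft cut into a Laplacian term and a concave term as in (1), and discusses annealing the softmax temperature. The bounds there compare a surrogate with the expected cut at the same assignment. They do not bound the cut that training reaches.

The freedom to shift the diagonal was used for kernel $k$-means by Dhillon et al. (2007). The total-variation methods of Hein and Setzer (2011) never worsen their initial partition, so they inherit Cheeger's bound when started from a spectral sweep.

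Gradually strengthening a nonconvex term is the idea behind graduated non-convexity (Blake and Zisserman, 1987) and deterministic annealing (Rose, 1998). We claim no novelty for the scheme itself. Hazan et al. (2016) prove convergence of graduated optimization under a structural assumption on the successive landscapes. We make no such assumption.

The numerator of (1) is a graph Ginzburg–Landau energy (Bertozzi and Flenner, 2012) with the double-obstacle potential (Budd and van Gennip, 2020). The $\Gamma$-convergence theory of such energies (van Gennip and Bertozzi, 2012) describes limits of minimizers, but does not bound the value of an arbitrary local minimum.

Our main lemma has Euclidean relatives. Modica (1985) bounds the gradient term by the potential term for bounded entire solutions. Cabré et al. (2021) bound the potential energy by the Sobolev energy for stable solutions, which is the direction we need. Their argument uses the geometry of $\mathbb R^d$. We need an inequality on every weighted graph, and we need its exact constant, because that constant becomes the exponent. Our proof uses two classical devices: a Picone-type substitution and a logarithmic cutoff.

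## 4 PROPOSED METHOD

> **Algorithm 1: Annealed PRCut**
>
> **Require:** $0<\sigma_0\le\lambda_2$ and $0<\varepsilon\le\frac12$. Set $\sigma_t=\sigma_0(1-\varepsilon)^{-t}$.
>
> 1. Let $p_0$ be any local minimum of $F_{\sigma_0}$ on $\mathcal P$, for instance $p_0\equiv\frac12$.
> 2. Let $p_{t+1}$ be any local minimum of $F_{\sigma_{t+1}}$ with $F_{\sigma_{t+1}}(p_{t+1})\le F_{\sigma_{t+1}}(p_t)$.
> 3. Return $p_T$, where $T$ is the first index with $\sigma_T>\lambda_n$.

We call any such sequence a *run*. This covers every warm-started descent method that reaches a local minimum at each stage. The first lemma, proved in Appendix A.1, describes the two ends of a run.

**Lemma 4.1 (Local minima).** *The function $F_\sigma$ attains its minimum on $\mathcal P$. Every local minimum $p$ has the following properties.*

*(a) $F_\sigma(p)\le\sigma$.*

*(b) If $\sigma>\lambda_2$, then $F_\sigma(p)<\sigma$, and $p$ takes both values $0$ and $1$.*

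*(c) If $d_i<\sigma\mu_i(1-\mu_i/|\mu|)$, then $p_i\in\{0,1\}$. This applies to every vertex when $\sigma>\lambda_n$.*

Thus a run cannot collapse to one cluster, and it returns an indicator $\mathbf 1_S$. Further stages never increase $R(S)$. A lower bound on $\lambda_2$ and an upper bound on $\lambda_n$ therefore suffice to set the schedule.

**Theorem 1 (Cheeger inequality for annealed PRCut).** *There is a universal constant $C$ such that, whenever $\varepsilon\le1/(2+\log(N\lambda_n/\lambda_2))$, every run returns a partition with*

$$
R(S)\le C\,\lambda_2^{\alpha}\lambda_n^{1-\alpha}.
$$

For the largest allowed $\varepsilon$, a run has $O(\log^2n)$ stages if $N$ and $\lambda_n/\sigma_0$ are polynomial in $n$. We have not optimized $C$.

### 4.1 Energy balance at a local minimum

Define the relative loss and its Dirichlet share by

$$
\rho=\frac{F_\sigma(p)}\sigma,\qquad \theta=\frac{\mathcal E(p)}{\mathcal E(p)+\sigma V(p)} .
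$$

Only the term $\sigma V$ grows when $\sigma$ is raised. The descent condition therefore reads

$$
\rho_{t+1}\le\rho_t(1-\varepsilon\theta_t).\tag{2}
$$

It remains to bound $\theta$ from below, which we do in Appendix A.2.

**Lemma 4.2 (Energy balance).** *If $\sigma>\lambda_2$, every local minimum of $F_\sigma$ satisfies*

$$
\theta\ \ge\ (1-\rho^2)\,\max\Big\{\alpha,\ \frac1{128}\log^2\frac4{1-\rho^2}\Big\}.
$$

**Interpretation.** Once $\rho$ is small, at most about 56% of the loss is due to undecided vertices. The loss then grows no faster than about $\sigma^{1-\alpha}$.

The logarithmic term governs the start of the run. If the second eigenvector is localized, $1-\rho$ can initially be polynomially small in $N$. Since $\int_0^{1/2} dx/(x\log^2x)$ is finite, the run nevertheless leaves this regime while $\sigma$ grows by a constant factor. This is why $C$ does not depend on the graph. Appendix A.3 gives the details.

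### 4.2 Optimality of the exponent

**Theorem 2 (Sharpness).** *For every $a>\alpha$ and every $C$, there are a connected weighted graph with unit vertex sizes and an $\varepsilon_0>0$ with the following property. For all $\varepsilon\le\varepsilon_0$ and all $\sigma_0\le\lambda_2$, some run returns a partition with*

$$
R(S)>C\lambda_2^a\lambda_n^{1-a}.
$$

Slower annealing therefore cannot improve Theorem 1. The graph, constructed in Appendix B, has one bottleneck for each scale of $\sigma$. The bad run moves from each bottleneck to the next, lowering the current loss whenever it does so. These moves change basin, so the theorem concerns the class of all runs rather than one particular optimizer.

### 4.3 Recovering the Cheeger exponent

Let $\Phi$ be the standard normal distribution function. Let $I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric function, with $I(0)=I(1)=0$. For nonconstant $p$, define

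$$
G_\sigma(p)=\frac{\mathcal E(p)+\sigma U(p)}{\operatorname{Var}p},\qquad U(p)=\mathbb E[I(p)^2].
$$

Again $G_\sigma(\mathbf 1_S)=R(S)$. Write $p=\Phi(z)$, allowing infinite entries in $z$. Let $\partial_s$ and $\partial_b$ denote derivatives at $s=b=0$ along the family $\Phi((1+s)z+b)$. We call $p$ *$\varepsilon$-settled* for $G_\sigma$ if

$$
\max\big\{|\partial_sG_\sigma|,\ |\partial_bG_\sigma|,\ -\partial_b^2G_\sigma\big\}\le\varepsilon\, G_\sigma(p).
$$

If $z$ is produced by a network with an affine last layer, this condition involves only the scale and bias of that layer. It holds at every local minimum in parameter space, whatever the architecture.

**Theorem 3 (Probit annealing).** *Suppose that $G_{\sigma_0}(p_0)\le\sigma_0\le\lambda_n$ and $\varepsilon\le1/(2+\log(\lambda_n/\sigma_0))$. Let $\sigma_t=\sigma_0(1-\varepsilon)^{-t}$, and let $T$ be the first index with $\sigma_T>\lambda_n$. Suppose that each $p_t$ is $\varepsilon$-settled for $G_{\sigma_t}$ and that $G_{\sigma_{t+1}}(p_{t+1})\le G_{\sigma_{t+1}}(p_t)$. Let $S=\{p_T>\frac12\}$, replaced by any singleton if this set is empty or contains every vertex. Then, for a universal constant $C$,*

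$$
R(S)\le C\sqrt{\sigma_0\lambda_n}.
$$

When the assignments are free variables, Algorithm 1 supplies the warm start.

**Corollary 1 (Cheeger bound from a cold start).** *Choose $\varepsilon$ as in Theorem 1. Follow Algorithm 1 until the first stage $t<T$ with $\rho_t\le\frac12$, if there is one. From there, descend to an $\varepsilon$-settled point of $G_{\sigma_t}$ and continue as in Theorem 3. The output satisfies $R(S)=O(\sqrt{\lambda_2\lambda_n})$.*

Both statements are proved in Appendix C.

## 5 EXAMPLES

**Annealing is needed.** Join two cycles of length $n/2$ by the natural perfect matching, with unit weights and sizes. The graph is 3-regular, so $F_3$ is the original PRCut loss.

Let $p$ be the indicator of one cycle. By (3) below, $\partial_iF_3$ is a positive multiple of $(Lp)_i-3(p_i-\frac12)$. This equals $-\frac12$ where $p_i=1$ and $+\frac12$ where $p_i=0$. Hence $p$ is a strict local minimum, and it has $R=2$. It is perfectly balanced, so it remains a local minimum under the Kullback–Leibler regularizer of PRCut.

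Cutting both cycles in half gives $R=O(1/n)$. Since $\lambda_2=O(n^{-2})$ and $\lambda_n\le6$, every run covered by Theorem 1 achieves $O(n^{-0.878})$. Corollary 1 gives $O(1/n)$.

**The exponent $1/2$ cannot be exceeded.** On the unweighted path, $\lambda_2=\Theta(n^{-2})$ and $\lambda_n=\Theta(1)$, while every partition has $R\ge4/n$.

## 6 Conclusion and future work

Annealing the diagonal gives PRCut a guarantee on every graph, with optimal exponent $0.4392\ldots$, and the probit variant raises the exponent to $1/2$.

Three questions remain open. We treat only two clusters. We bound the number of stages, but not the time needed within a stage. Finally, a specific optimizer such as gradient flow on $F_\sigma$ might have a better exponent than the class of all runs. If it reaches a local minimum at each stage, our results place that exponent in $[\alpha,\frac12]$.

## References

- N. Alon and V. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory B*, 1985.
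- A. Bertozzi and A. Flenner. Diffuse interface models on graphs for classification of high dimensional data. *Multiscale Model. Simul.*, 2012.
- A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.
- S. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 1997.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- J. Budd and Y. van Gennip. Graph MBO as a semi-discrete implicit Euler scheme for graph Allen–Cahn flow. *SIAM J. Math. Anal.*, 2020.
- X. Cabré, E. Cinti and J. Serra. Stable solutions to the fractional Allen–Cahn equation in the nonlocal perimeter regime. arXiv:2111.06285, 2021.
- I. Dhillon, Y. Guan and B. Kulis. Weighted graph cuts without eigenvectors: a multilevel approach. *IEEE TPAMI*, 2007.
- Y. van Gennip and A. Bertozzi. $\Gamma$-convergence of graph Ginzburg–Landau functionals. *Adv. Differential Equations*, 2012.
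- A. Ghriss. Beyond spectral clustering: probabilistic cuts for differentiable graph partitioning. arXiv:2511.02272, 2025.
- A. Ghriss and C. Monteleoni. Deep clustering via probabilistic ratio-cut optimization. *AISTATS*, 2025.
- E. Hazan, K. Levy and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. *ICML*, 2016.
- M. Hein and S. Setzer. Beyond spectral clustering: tight relaxations of balanced graph cuts. *NIPS*, 2011.
- L. Modica. A gradient bound and a Liouville theorem for nonlinear Poisson equations. *Comm. Pure Appl. Math.*, 1985.
- B. Mohar. Isoperimetric numbers of graphs. *J. Combin. Theory B*, 1989.
- A. Nazi, W. Hang, A. Goldie, S. Ravi and A. Mirhoseini. GAP: generalizable approximate graph partitioning framework. arXiv:1903.00614, 2019.
- K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE*, 1998.

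## A Proofs for the upper bound

Throughout the appendices, $\gamma=\sinh t_*$. Thus $\alpha=\gamma^{-2}$ and $\gamma t_*=\cosh t_*$.

### A.1 Optimality conditions and proof of Lemma 4.1

For $p\in\mathcal P$, put $\tau=\frac12+\rho(m-\frac12)$. Differentiating (1) gives

$$
\partial_iF_\sigma(p)=\frac{2}{|\mu|D}\big[(Lp)_i-\sigma\mu_i(p_i-\tau)\big].\tag{3}
$$

Let $p$ be a local minimum. With $\rho$ held at its value at $p$, the quadratic function $\mathcal E+\sigma V-\sigma\rho D$ also has a local minimum at $p$. Hence, for every vector $\psi$ that vanishes wherever $p_i\in\{0,1\}$,

$$
\mathcal E(p,\psi)=\sigma\,\mathbb E[(p-\tau)\psi],\tag{4}
$$

$$
\mathcal E(\psi)\ge\sigma\big(\mathbb E[\psi^2]-\rho(\mathbb E\psi)^2\big).\tag{5}
$$

Write $Q=\mathcal E-\sigma\operatorname{Var}$, so that $F_\sigma=\sigma+Q/D$.

*Existence.* As $p$ tends to $\mathbf 0$ or $\mathbf 1$, we have $\operatorname{Var}p/D\to0$, so $\liminf F_\sigma\ge\sigma$. Constant vectors have $F_\sigma=\sigma$. The minimum is therefore attained.

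*(a)* We have $F_\sigma(m+x(p-m))=\sigma+x^2Q(p)/D$ for $0\le x\le1$. Local minimality at $x=1$ forces $Q(p)\le0$.

*(b)* Suppose that $Q(p)=0$. Then $Q\ge0$ near $p$ in $\mathcal P$. For small $x>0$, the interior point $(1-x)p+x/2$ also has $Q=0$, so it is a local minimum of $Q$. Thus $Q$ is positive semidefinite, which contradicts $\sigma>\lambda_2$. Hence $Q(p)<0$.

It follows that $F_\sigma(xp)=\sigma+xQ(p)/(m(1-xm))$ is strictly decreasing in $x$, so $\max p=1$. The symmetry $p\mapsto\mathbf 1-p$ gives $\min p=0$.

*(c)* If $0<p_i<1$, then (5) and $\rho\le1$ give $\mathcal E(\mathbf 1_{\{i\}})\ge\sigma\operatorname{Var}\mathbf 1_{\{i\}}$. This says that $d_i\ge\sigma\mu_i(1-\mu_i/|\mu|)$, and it implies $\sigma\le\lambda_n$. ∎

### A.2 Proof of Lemma 4.2

Here $0<\rho<1$ and $0<\tau<1$. Put

$$
\beta=\frac{1-\rho^2}4,\qquad B=\tau(1-\tau)=\beta+\rho^2D,\qquad g(x)=x-\tau .
$$

For continuous $f$ on $[0,1]$, define the positive linear functional

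$$
\mathcal J[f]=\frac1{\sigma|\mu|}\sum_{i<j}W_{ij}(p_i-p_j)\int_{p_j}^{p_i}f(x)\,dx .
$$

Then $\mathcal J[1]=\mathcal E(p)/\sigma=\theta\rho D$. For $C^1$ functions we have $\mathcal E(p,\psi(p))=\sigma\mathcal J[\psi']$. Cauchy–Schwarz on each edge gives $\mathcal E(\varphi(p))\le\sigma\mathcal J[\varphi'^2]$. If $\varphi$ and $\psi$ vanish at $0$ and $1$, then (4) and (5) yield

$$
\mathcal J[\psi']=\mathbb E[g\psi],\qquad \mathcal J[\varphi'^2]\ge\mathbb E[\varphi^2]-\rho(\mathbb E\varphi)^2.\tag{6}
$$

Functions inside $\mathbb E$ are evaluated at $p$.

**Step 1: a family of test functions.** Let $\omega$ be a continuous probability density on $[0,1]$. Set $K(x)=\int_0^x\omega$, $h=1-\tau-K$ and $y=\mathcal J[\omega]\ge0$. Define

$$
\varphi=B+gh=(1-\tau)\,x\,(1-K)+\tau\,(1-x)\,K .
$$

This function is nonnegative and vanishes at $0$ and $1$. It satisfies $\varphi=x(1-x)+g\cdot(x-K)$. Applying (6) with $\psi=x-K$ gives

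$$
\mathbb E\varphi=V(p)+\mathcal J[1-\omega]=\rho D-y.\tag{7}
$$

Next take $\psi=-h\varphi$. Since $\varphi'=h-g\omega$, we have

$$
\varphi^2+g\psi=B\varphi,\qquad \varphi'^2+\psi'=g^2\omega^2+B\omega .
$$

Adding the two relations in (6) and substituting (7) gives

$$
\mathcal J[g^2\omega^2+2B\omega]\ \ge\ \rho\big(BD-(\rho D-y)^2\big).\tag{8}
$$

**Step 2: the constant $\alpha$.** By (7), $0\le\rho D-y\le\rho D$. The right side of (8) is therefore at least $\rho\beta D$. The function

$$
\omega_0=\frac{\gamma^2/4}{B+\sqrt{B^2+\gamma^2g^2/4}}
$$

solves $g^2\omega_0^2+2B\omega_0=\gamma^2/4$. We claim that $\int_0^1\omega_0\ge1$.

Substitute $\gamma|g|/2=B\sinh u$ on each side of $\tau$. This gives

$$
\int_0^1\omega_0=\frac\gamma2\big(\Gamma(\tau)+\Gamma(1-\tau)\big),
$$

where $\Gamma(x)=u-\tanh(u/2)$ with $\sinh u=\gamma/(2x)$. The derivative $\Gamma'(x)=-\tanh(u/2)/x$ is increasing in $x$, so $\Gamma$ is convex. Consequently

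$$
\int_0^1\omega_0\ge\gamma\,\Gamma(\tfrac12)=\gamma t_*-(\cosh t_*-1)=1 .
$$

Now apply (8) to $\omega=\omega_0/\int\omega_0\le\omega_0$. We obtain $\frac{\gamma^2}4\theta\rho D\ge\rho\beta D$, that is, $\theta\ge\alpha(1-\rho^2)$.

**Step 3: the logarithmic bound.** Expanding (8) with $B=\beta+\rho^2D$ gives

$$
\mathcal J[g^2\omega^2]+2\beta y+\rho y^2\ge\rho\beta D.\tag{9}
$$

Let $\eta=\beta^{1/4}$ and $\ell=\log(1/\eta)>0$. Take $\omega$ proportional to $1/(|g|+\eta)$. The normalizing integral is at least $\log(1+1/\eta)\ge\ell$, so $|g|\omega\le1/\ell$ and $y\le\theta\rho D/(\ell\eta)$. Insert these bounds into (9), divide by $\rho D$, and use $\rho^2D\le\frac14$:

$$
\theta\Big(1+2\eta^3\ell+\frac\theta{4\eta^2}\Big)\ge\beta\ell^2 .
$$

We have $2\eta^3\ell\le2/(3e)<\frac14$. If $\theta\le\eta^2$, the bracket is at most $2$. If $\theta>\eta^2$, then $\theta>\eta^4\ell^2=\beta\ell^2$, because $\eta\ell\le1$. In both cases

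$$
\theta\ge\frac{\beta\ell^2}2=\frac{1-\rho^2}{128}\log^2\frac4{1-\rho^2}.\qquad∎
$$

### A.3 Proof of Theorem 1

Let $t_0$ be the first stage with $\sigma_{t_0}>\lambda_2$, so that $\sigma_{t_0}\le2\lambda_2$. For convenience, extend the run beyond $T$ by global minimizers. For $t\ge t_0$, put $Z_t=\rho_t^{-2}-1>0$ and $X_t=\log(1/Z_t)$.

By (2), $1+Z_{t+1}\ge(1+Z_t)(1+2\varepsilon\theta_t)$. Also $(1+Z_t)(1-\rho_t^2)=Z_t$. Lemma 4.2 therefore gives

$$
Z_{t+1}\ge(1+2\alpha\varepsilon)Z_t,\tag{10}
$$

$$
X_{t+1}\le X_t-\log(1+\varepsilon X_t^2/64)\qquad\text{if }X_t\ge0.\tag{11}
$$

**The first stage.** By Lemma 4.1(b), the vector $p_{t_0}$ has variance at least $(m^2+(1-m)^2)/N\ge D/N$. In general, $\operatorname{Var}p/D=1-\rho+\rho\theta$. Hence (2) gives $1-\rho_{t_0+1}\ge\varepsilon/N$. Since $Z\ge1-\rho$, we obtain $X_{t_0+1}\le\log(N/\varepsilon)$.

**The initial phase.** The sequence $X_t$ is decreasing. We count the stages $t>t_0$ with $X_t\ge1$.

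- If $\varepsilon X_t^2\ge64$, then (11) lowers $X_t$ by at least $\log2$. There are at most $1+2\log(N/\varepsilon)$ such stages.
- Otherwise, (11) gives $X_{t+1}\le X_t-\varepsilon X_t^2/128$. Then either $X_{t+1}<1$ or $1/X_{t+1}\ge1/X_t+\varepsilon/128$. There are at most $1+128/\varepsilon$ such stages.

Since $\varepsilon\log N\le1$, the total is $O(1/\varepsilon)$. Thus some stage $t_1>t_0$ has $Z_{t_1}\ge1/e$ and $\sigma_{t_1}=O(\lambda_2)$, with a universal constant.

**The main phase.** If $T<t_1$, then $R(S)\le\sigma_T=O(\lambda_2)$, and we are done. Otherwise, combine (10) with

$$
\log(1+2\alpha\varepsilon)\ge\frac{2\alpha\varepsilon}{1+\varepsilon}\ge2(\alpha-\varepsilon)\log\frac1{1-\varepsilon}.
$$

This gives

$$
R(S)=\sigma_T\rho_T\le\sigma_TZ_T^{-1/2}\le\sqrt e\,\sigma_T\Big(\frac{\sigma_T}{\sigma_{t_1}}\Big)^{\varepsilon-\alpha}.
$$

Finally, $\sigma_T\le2\lambda_n$ and $(\sigma_T/\sigma_{t_1})^\varepsilon\le(2\lambda_n/\lambda_2)^\varepsilon\le e$. ∎

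## B Proofs for the lower bound

We prove Theorem 2. We may assume that $\alpha<a<1$.

### B.1 An extremal bottleneck

Consider a path $0,1,\dots,\ell$. The edge $\{i-1,i\}$ has weight $c_i>0$, and the interior vertex $i$ has size $\nu_i>0$. For $x\ge0$, define

$$
\Psi(x)=\min\Big\{\sum_{i=1}^{\ell} c_i(p_i-p_{i-1})^2+x\sum_{i=1}^{\ell-1}\nu_ip_i(1-p_i)\ :\ p_0=0,\ p_\ell=1,\ 0\le p_i\le1\Big\}.
$$

This function is positive, continuous and nondecreasing.

**Lemma B.1.** *There are such a path, with rational sizes, and a rational $q>1$ for which $\Psi(1)/\Psi(1/q)>q^{1-a}$.*

*Proof.* For $u\in[-1,1]$, define $t$ by $\sinh t=\gamma u$, and let $\chi(u)=\cosh t-t\sinh t$. Then $\chi(\pm1)=0$ and $\chi'(u)=-\gamma t$. So $\chi$ is strictly concave and positive in the interior. Its tangent at $u$ has intercept $\chi-u\chi'=\cosh t$.

Put $u_i=-1+2i/\ell$, and let $A_i+s_iu$ be the chord of $\chi$ over $[u_{i-1},u_i]$. For large $\ell$, all $A_i$ are positive. Set

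$$
c_i=\frac{\ell}{2A_i},\qquad \nu_i=\frac{s_i-s_{i+1}}{A_iA_{i+1}}>0 .
$$

Both chords adjacent to an interior vertex $i$ pass through $(u_i,\chi(u_i))$. It follows that

$$
(Lu)_i=\frac1{A_i}-\frac1{A_{i+1}}=\nu_iu_i,\qquad (L\chi)_i=\frac{s_i}{A_i}-\frac{s_{i+1}}{A_{i+1}}=\nu_i\chi(u_i).
$$

Thus $\chi$ is a positive eigenvector with zero boundary values and eigenvalue $1$. By Perron–Frobenius, this is the lowest such eigenvalue, so the objective defining $\Psi(1)$ is convex. The first identity shows that $p^*=(1+u)/2$ is a critical point. It is therefore a minimizer.

The two terms of the objective at $p^*$ are Riemann sums. As $\ell\to\infty$, they converge to

$$
\frac14\int_{-1}^1\frac{du}{\cosh t}=\frac{t_*}{2\gamma},\qquad
\frac14\int_{-t_*}^{t_*}\Big(1-\frac{\sinh^2t}{\gamma^2}\Big)\frac{\gamma\,dt}{\cosh^2t}=\frac{\cosh t_*}2-\frac{t_*}{2\gamma}.
$$

The share $\theta^*$ of the first term tends to $t_*/(\gamma\cosh t_*)=\alpha$. Fix $\ell$ with $\theta^*<a$. Using $p^*$ as a competitor, for rational $q>1$ close to $1$ we get

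$$
\Psi(1/q)\le\big(\theta^*+(1-\theta^*)/q\big)\Psi(1)<q^{a-1}\Psi(1).
$$

The strict inequality between the outer terms survives a small perturbation of the $\nu_i$ to rationals. ∎

### B.2 A bad run with rational vertex sizes

Fix a rational $\kappa$ with $q^{1-a}<\kappa<\Psi(1)/\Psi(1/q)$. Since $\Psi(1)\le q\Psi(1/q)$, we have $1<\kappa<q$. Choose $\varepsilon_0\le\frac12$ so small that $r_0=1/(1-\varepsilon_0)$ satisfies $r_0<q$ and

$$
\kappa\Psi(x/q)<\Psi(x)\qquad\text{for }1\le x\le r_0.\tag{12}
$$

Let $H$ be a large integer. All asymptotic notation below refers to $H\to\infty$, with the preceding choices fixed.

**The graph.** Take copies $j=0,\dots,H$ of the path, which we call arms. Identify their vertices $0$ into one hub of size $H^3$. Arm $j$ keeps the weights $c_i$, its interior sizes are $q^{-j}\nu_i$, and its tip has size $M_j=H^2\kappa^{-j}$. The arms have total size $\Theta(H^2)$. The standard bounds $\max_i d_i/\mu_i\le\lambda_n\le2\max_id_i/\mu_i$ give $\lambda_n=\Theta(q^H)$.

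Let $\Omega_j$ be the face of the cube on which $p=1$ at tip $j$, and $p=0$ at the hub and on all other arms. Let $f_j(\sigma)=\min_{\Omega_j}F_\sigma$. On this face, $\sum_i\mu_ip_i=(1+o(1))M_j$ and $m=o(1)$. Hence, uniformly in $j$ and $\sigma$,

$$
f_j(\sigma)=(1+o(1))\,\Psi(\sigma q^{-j})/M_j.\tag{13}
$$

In particular $f_0(\frac12)<\frac12$, so $\lambda_2<\frac12$ by (1). For large $H$, (12) and (13) also give

$$
f_{j+1}(\sigma)<f_j(\sigma)\qquad\text{for } j<H \text{ and } q^j\le\sigma\le r_0q^j.\tag{14}
$$

**Stages with $\sigma_t\le1$.** Use global minimizers. At the last such stage, $\sigma_t>\frac12$ and $\rho_t=O(H^{-2})$. We claim that the minimizer at this stage can be chosen in some face $\Omega_{j_0}$.

The hub has degree $O(H)$ and satisfies $\mu_i(1-\mu_i/|\mu|)=\Theta(H^2)$. By Lemma 4.1(c) and symmetry, we may take $p=0$ there. The numerator of (1) and the mean $m$ are then both sums over the arms. Among the arms on which $p$ is nonzero, keep only one with the smallest ratio of numerator to mean. This does not increase $F_\sigma$.

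By Lemma 4.1(b), the resulting minimizer equals $1$ at some vertex of that arm. Set $p=1$ from this vertex to the tip. The numerator does not increase, and $D$ does not decrease because $m<\frac12$. This proves the claim.

**Later stages.** Let $p_t$ minimize $F_{\sigma_t}$ on $\Omega_{j(t)}$, where

$$
j(t)=\min\big\{H,\ \max\{j_0,\lceil\log_q\sigma_t\rceil\}\big\}.
$$

The index changes only from $j$ to $j+1$, and only when $q^j<\sigma_{t+1}\le r_0q^j$. By (14),

$$
F_{\sigma_{t+1}}(p_{t+1})\le f_{j(t)}(\sigma_{t+1})\le F_{\sigma_{t+1}}(p_t).
$$

So the descent condition holds. Consequently $\rho_t=O(H^{-2})$ and $\tau=\frac12+o(1)$ at all these stages.

To verify local minimality, we evaluate the bracket in (3) at the coordinates fixed by $\Omega_j$, where $j=j(t)$.

- On the other arms, it equals $\sigma_t\mu_i\tau>0$.
- At the hub, it is at least $\sigma_tH^3\tau-c_1>0$.
- At tip $j$, it is at most $c_\ell-\sigma_tM_j(1-\tau)$. This is negative, because (13) gives $\sigma_tM_j\ge(1-o(1))\Psi(0)/\rho_t\to\infty$.

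By continuity of the gradient, projecting a nearby point onto $\Omega_j$ does not increase $F_{\sigma_t}$. Hence $p_t$ is a local minimum on $\mathcal P$, and the sequence is a run.

**The output.** Since $\sigma_T>\lambda_n=\Theta(q^H)$, we have $j(T)\ge H-O(1)$. By (13), $R(S)$ is at least a constant times $\kappa^H/H^2$. On the other hand, $\lambda_2^a\lambda_n^{1-a}=O(q^{(1-a)H})$. The ratio tends to infinity, because $\kappa>q^{1-a}$.

### B.3 Reduction to unit sizes

Multiply all sizes and weights by a common integer so that the sizes become integers. This changes neither $F_\sigma$ nor the eigenvalues. Replace vertex $i$ by $\mu_i$ copies of unit size, with the following weights:

- copies of distinct vertices $i$ and $j$ are joined with weight $W_{ij}/(\mu_i\mu_j)$;
- two copies of $i$ are joined with weight $(\lambda_n-d_i/\mu_i)/\mu_i\ge0$.

Vectors that are constant on each class of copies keep their Dirichlet form and variance. On their orthogonal complement, the new Laplacian acts as multiplication by $\lambda_n$. So $\lambda_2$ and $\lambda_n$ are unchanged. If $\tilde p$ denotes the vector of class averages of $p$, the new loss is

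$$
F_\sigma(\tilde p)+(\lambda_n-\sigma)\,\mathbb E[(p-\tilde p)^2]/D .
$$

For $\sigma\le\lambda_n$, local minima therefore lift to local minima.

At the last stage, $p_T$ is a corner of the cube. Since $\sigma_T>\lambda_n$, the quadratic $\mathcal E+\sigma V-\sigma\rho D$ is strictly concave in each coordinate. Local minimality then forces every inward partial derivative to be strictly positive. By (3), these signs are the same at the lifted corner, which is thus also a local minimum. The whole run lifts, with the same output value. ∎

## C Proofs for the probit loss

### C.1 Equipartition

**Lemma C.1.** *If $G_\sigma(p)\le\sigma$ and $p$ is $\varepsilon$-settled, then*

$$
\sigma U(p)\le(\tfrac12+2\varepsilon)\big(\mathcal E(p)+\sigma U(p)\big).
$$

*Proof.* We use $I'=-\Phi^{-1}$ and $II''=-1$, the identity behind Bobkov's (1997) inequality. The product $II'$ extends continuously by $0$ to both endpoints. Let $\mathcal D=\partial_s+\frac12\partial_b^2$. Since $I(p)^2=e^{-z^2}/(2\pi)$, direct differentiation gives $\mathcal DU=-U$.

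We also have $\partial_bp=I(p)$ and $\partial_b^2p=-\partial_sp=(II')(p)$. For two vertices with values $x<y$, it follows that

$$
\mathcal D\,(y-x)^2=\Big(\int_x^yI'\Big)^2-(y-x)\int_x^y(I'^2-1)=(1-v)(y-x)^2 .
$$

Here $v$ is the variance of a standard normal variable conditioned on the interval $[\Phi^{-1}(x),\Phi^{-1}(y)]$. Such a variance lies in $[0,1]$ (Brascamp and Lieb, 1976). Both $\mathcal E(p)$ and $\operatorname{Var}p$ are nonnegative combinations of the squares $(p_i-p_j)^2$. Therefore $\mathcal D\mathcal E\le\mathcal E$ and $\mathcal D\operatorname{Var}\ge0$.

Let $A=\mathcal E+\sigma U=G_\sigma\operatorname{Var}p$. The hypothesis $G_\sigma\le\sigma$ gives $U\le\operatorname{Var}p$. Hence

$$
|\partial_b\operatorname{Var}|=2|\operatorname{Cov}(p,I(p))|\le2\operatorname{Var}p.
$$

By the product rule,

$$
\mathcal E-\sigma U\ \ge\ \mathcal DA=\operatorname{Var}p\cdot\mathcal DG_\sigma+G_\sigma\,\mathcal D\operatorname{Var}+\partial_bG_\sigma\,\partial_b\operatorname{Var}\ \ge\ -\tfrac32\varepsilon A-2\varepsilon A .
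$$

Since $\mathcal E-\sigma U=A-2\sigma U$, the claim follows. ∎

### C.2 Proof of Theorem 3

Write $G_t=G_{\sigma_t}(p_t)$. The descent condition makes $G_t/\sigma_t$ nonincreasing, so Lemma C.1 applies at every stage. It gives

$$
\log\frac{G_{t+1}}{G_t}\le\frac{\varepsilon}{1-\varepsilon}\Big(\frac12+2\varepsilon\Big)\le\Big(\frac12+5\varepsilon\Big)\log\frac{\sigma_{t+1}}{\sigma_t}.
$$

Therefore $G_T\le\sigma_0(2\lambda_n/\sigma_0)^{1/2+5\varepsilon}\le e^5\sqrt{2\sigma_0\lambda_n}$.

It remains to show that $R(S)\le16G_T$. If $G_T>\sigma_T/8$, this is immediate, because every partition has $R\le\lambda_n<\sigma_T$.

Otherwise, write $p=p_T$ and $S=\{p>\frac12\}$. Concavity of $I$ gives $\min(x,1-x)\le\sqrt{\pi/2}\,I(x)$. Hence $\mathbb E[(\mathbf 1_S-p)^2]\le2U$, and

$$
\mathcal E(\mathbf 1_S)\le2\mathcal E(p)+4\lambda_nU\le4G_T\operatorname{Var}p,\qquad
\operatorname{Var}p\le2\operatorname{Var}\mathbf 1_S+4U .
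$$

We also have $U\le G_T\operatorname{Var}p/\sigma_T\le\operatorname{Var}p/8$. So $0<\operatorname{Var}p\le4\operatorname{Var}\mathbf 1_S$. Thus $S$ is a nonempty proper subset, and $R(S)\le16G_T$. ∎

### C.3 Proof of Corollary 1

By (10), a further $O(1/\varepsilon)$ stages after $t_1$ bring $Z_t$ above $3$. Hence $\rho_t>\frac12$ implies $\sigma_t=O(\lambda_2)$. If no switch occurs, then $R(S)\le\sigma_T\le2\sigma_{T-1}=O(\lambda_2)$.

Otherwise, the switch occurs at a value $\sigma$ with $\lambda_2<\sigma\le\lambda_n$ and $\sigma=O(\lambda_2)$. At that stage, $\operatorname{Var}p\ge(1-\rho)D\ge D/2$.

The number $I(x)$ is the covariance of a standard normal variable with the indicator of its upper tail of probability $x$. Cauchy–Schwarz gives $I(x)^2\le x(1-x)$, so $U\le V$. Consequently $G_\sigma(p)\le2F_\sigma(p)\le\sigma$.

The required settled points exist. Indeed, $G_\sigma$ tends to infinity near constant vectors, where at $\mathbf 0$ and $\mathbf 1$ we use $I(x)/x\to\infty$ as $x\to0$. It therefore has a minimizer, and every minimizer is settled. Theorem 3, started at $\sigma$, now gives $R(S)=O(\sqrt{\lambda_2\lambda_n})$. ∎
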